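# The Worst-Case Price of Superiorization for the Proximal Scaled Gradient Algorithm with Multi-Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The superiorized proximal scaled gradient algorithm of Guo and Zhao minimizes $f+g$ and accepts a steering step only if it does not increase the objective. We determine how much such steps can slow the algorithm down. Suppose that the parameter ratio $\varepsilon_n=t_n/\lambda_n$ decreases regularly to zero, the scaling errors are $O(\varepsilon_n)$, and $g$ is real-valued with a finite modulus of continuity $\omega$ for $\partial g$. For steering steps of total length $B\le1$, the objective error of the $N$-th iterate is $O\big(\varepsilon_N+B\sqrt{\varepsilon_N\omega(\varepsilon_N)}\big)$. This order is attained for every such $g$ once one unpenalized variable is adjoined. In that class, the unperturbed rate survives superiorization exactly when $g$ has a Lipschitz gradient. On $l^1-l^2$ problems in two variables, the worst-case error deteriorates from order $1/N$ to order $1/\sqrt N$. For the unscaled algorithm, a change in the order of operations removes the loss.

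**Keywords:** superiorization; proximal scaled gradient algorithm; viscosity approximation; convergence rate; lower bound

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Superiorization [1] inserts summable steering steps into a convergent algorithm. Each step is chosen so that it does not increase a given criterion. Whether these local gains add up to an overall gain is known as the guarantee problem [2]. For feasibility-seeking algorithms, Barshad et al. [3] gave a condition under which the limit fails to be superior. We consider an algorithm whose limit cannot be changed by steering, and ask what steering can do to its speed.

The underlying problem is

$$\min_{x\in H}\Phi(x):=f(x)+g(x),\tag{1}$$

where $H$ is a real Hilbert space, $f$ is convex with an $L$-Lipschitz gradient, and $g$ belongs to the class $\Gamma_0(H)$ of proper lower semicontinuous convex functions. We assume that the solution set $S$ is nonempty and write $\Delta(x):=\Phi(x)-\min\Phi$.

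Guo and Zhao [4] combined a scaled proximal gradient step with Moudafi's viscosity method [5]. With steering steps $b_n$, their iteration is

$$y_n=x_n+b_n,\qquad x_{n+1}=t_nh(y_n)+\gamma_ny_n+\lambda_n\,prox_{\alpha_ng}\big(y_n-\alpha_nD(y_n)\nabla f(y_n)\big),\tag{2}$$

where $h$ is a $\rho$-contraction, $0\le\rho<1$, and $D(y)$ is a bounded linear operator. They established strong convergence under conditions on the parameters and summability of the steps $b_n$ and of the scaling errors $\theta(y):=\nabla f(y)-D(y)\nabla f(y)$. Their superiorized version ([4], Algorithm 1) tests each steering step against $\Phi$ itself, so that

$$\Phi(x_n+b_n)\le\Phi(x_n)\quad(n\ge1),\qquad\sum_{n=1}^\infty\|b_n\|\le B<\infty.\tag{3}$$

We call a sequence satisfying (2) and (3) a *superiorized run with budget $B$*. The *basic run* $\{v_n\}$ has the same initial point and $b_n\equiv0$. Section 3.3 of [4] asserts, without proof, that the superiorized objective value never exceeds the basic one. This would make any rate for the basic algorithm valid for the superiorized one.

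Several rates are known in related settings. Sabach and Shtern [6] proved an $O(1/n)$ objective rate for the unperturbed viscosity proximal gradient method. Schmidt, Le Roux and Bach [7] showed that summable errors preserve the $O(1/n)$ rate of the averaged proximal gradient iterates. Bargetz, Reich and Zalas [8] studied linear rates of perturbed and superiorized projection methods, and Firmino and Leuştean [9] obtained rates of asymptotic regularity for a viscosity iteration with errors. Summability alone gives no rate for the current iterate, since the whole budget may be spent in the preceding step. To our knowledge, the rate guaranteed by the test in (3) has not been determined.

Put $\varepsilon_n:=t_n/\lambda_n$. Under conditions (A1) and (A2) of Section 2, which cover the parameters used in the experiments of [4], we prove the following.

- Suppose $g$ is real-valued, $\partial g$ has a finite modulus of continuity $\omega$, the scaling errors are $O(\varepsilon_n)$, and $B\le1$. Then $\Delta(x_N)=O\big(\varepsilon_N+B\sqrt{\varepsilon_N\omega(\varepsilon_N)}\big)$ (Theorem 1).
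- For every such $g$, extended by one unpenalized variable, this bound is sharp up to a factor independent of $N$ and $B$ (Theorem 2). If $g$ has no Lipschitz gradient and infinitely many unpenalized variables are allowed, steering can also cause arbitrarily many jumps of a fixed size (Theorem 3).
- For $D=I$, applying the viscosity step before the proximal gradient step gives strong convergence and the rate $O(\varepsilon_n)$ for every $g\in\Gamma_0(H)$ (Theorem 4).

In particular, the comparison asserted in [4] can fail by a factor of order $\sqrt N$ on an $l^1-l^2$ problem in $\mathbb R^2$ chosen for the given $N$. This does not affect the convergence theorems of [4].

The cause is that $t_nh(y_n)$ is added after the proximal step. It can push the iterate off a kink of $g$ and raise $\Phi$ by an amount of order $t_n$. The basic algorithm soon removes this rise. A steering step can instead exchange it for a slightly smaller rise in a direction where $\Phi$ is almost flat, and those rises accumulate.

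Section 2 contains the assumptions and lemmas, Section 3 the theorems, and Section 4 two explicit examples. Section 5 concludes the paper.

## 2. Preliminaries

Throughout, we assume that there are constants $\alpha,\gamma,K>0$ such that, for $n\ge1$:

- **(A1)** $t_n,\lambda_n>0$, $\ \gamma_n\ge\gamma$, $\ t_n+\gamma_n+\lambda_n=1$, and $\alpha\le\alpha_n<2/L$;
- **(A2)** $\varepsilon_n\to0$ and $0\le 1/\varepsilon_{n+1}-1/\varepsilon_n\le K\lambda_n$.

Condition (A2) gives

$$\varepsilon_{n+1}\le\varepsilon_n\le(1+Kt_n)\varepsilon_{n+1}.\tag{4}$$

Hence $t_n\to0$ and $\sum t_n=\sum\lambda_n=\infty$, so the parameter conditions of [4] hold. For example, (A2) holds when $t_n$ and $\lambda_n$ are constant multiples of $n^{-p}$ and $n^{-q}$ with $0\le q<p\le1$.

The operator $T_n:=prox_{\alpha_ng}(I-\alpha_n\nabla f)$ and both of its factors are non-expansive, and $Fix(T_n)=S$ (see [10]).

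**Definition 1.** A continuous convex function $g:H\to\mathbb R$ has *finite modulus* if, for all $r>0$,

$$\omega(r):=\sup\{\|\xi-\xi'\|:\ \xi\in\partial g(x),\ \xi'\in\partial g(x'),\ \|x-x'\|\le r\}<\infty.$$

In this case we put $\sigma_n:=\sqrt{\varepsilon_n\omega(\varepsilon_n)}$.

Lipschitz convex functions and convex functions with Hölder gradients have finite modulus. The function $\omega$ is nondecreasing, and subdividing a segment shows that it is subadditive. Thus

$$\omega(kr)\le(k+1)\omega(r),\qquad k,r>0.\tag{5}$$

If $\omega(r_j)\le Mr_j$ along some sequence $r_j\to0$, then (5) gives $\omega(r)\le Mr$ for all $r$. So either $g$ has a Lipschitz gradient, or $\omega(r)/r\to\infty$ as $r\to0$. Using a subgradient at $p+d$, we also obtain

$$g(p+d)\le g(p)+\langle\xi,d\rangle+\|d\|\omega(\|d\|),\qquad\xi\in\partial g(p).\tag{6}$$

The last term is read as zero when $d=0$.

The first lemma is an inexact form of the usual proximal gradient estimate; compare [11].

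**Lemma 1.** Let $g$ have finite modulus, let $y,w,e,d\in H$ and $\tau\in[0,1]$, and set

$$p=prox_{\alpha_ng}(y-\alpha_n\nabla f(y)+e),\qquad\zeta=p+d-y,\qquad x^+=y+\lambda_n\zeta.$$

Then

$$\Delta(x^+)\le(1-\lambda_n\tau)\Delta(y)+\lambda_n\Big[\tau\Delta(w)-\frac{\gamma L}{4}\|\zeta\|^2+\frac{\tau^2\|y-w\|^2+\|e+d\|^2}{\alpha\gamma}+\|d\|\omega(\|d\|)\Big].$$

If $d=0$, this holds for every $g\in\Gamma_0(H)$ and $y,w\in\operatorname{dom}g$.

**Proof.** It suffices to treat $\tau=1$. The general case follows by replacing $w$ with $y+\tau(w-y)$ and using convexity.

Put $a=e+d$ and $u=y-w$. Then $\xi:=(a-\zeta)/\alpha_n-\nabla f(y)$ belongs to $\partial g(p)$, and $p+d-w=\zeta+u$. Convexity, (6) and the descent lemma give

$$g(x^+)\le(1-\lambda_n)g(y)+\lambda_n\big[g(w)+\langle\xi,\zeta+u\rangle+\|d\|\omega(\|d\|)\big],$$

$$f(x^+)\le(1-\lambda_n)f(y)+\lambda_n\big[f(w)+\langle\nabla f(y),\zeta+u\rangle+\tfrac12L\lambda_n\|\zeta\|^2\big].$$

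Add these inequalities and use $L\lambda_n/2\le(1-\gamma)/\alpha_n$. The inner products and the quadratic term total at most $\lambda_n/\alpha_n$ times

$$-\gamma\|\zeta\|^2+\langle a-u,\zeta\rangle+\langle a,u\rangle\le-\frac\gamma2\|\zeta\|^2+\frac{\|a-u\|^2}{2\gamma}+\langle a,u\rangle\le-\frac\gamma2\|\zeta\|^2+\frac{\|a\|^2+\|u\|^2}{\gamma}.$$

The claim follows from $\alpha\le\alpha_n<2/L$. $\square$

The next lemma is a standard induction of the kind used in ([6], Lemma 3).

**Lemma 2.** Let $\Gamma_n>0$, with $\Gamma_n/\varepsilon_n$ nondecreasing, and let $A>0$. Suppose that, for $n\ge k$, we have $2K\varepsilon_n\le\tau_n\le1$ and

$$\chi_{n+1}\le(1-\lambda_n\tau_n)\chi_n+A\lambda_n\tau_n\Gamma_n.$$

Then $\chi_n\le M\Gamma_n$ for $n\ge k$, where $M=\max\{2A,\chi_k/\Gamma_k\}$.

**Proof.** If $\chi_n\le M\Gamma_n$, then (4) gives

$$\chi_{n+1}\le M\Gamma_n(1-\lambda_n\tau_n/2)\le M\Gamma_n(1-Kt_n)\le M\Gamma_n\varepsilon_{n+1}/\varepsilon_n\le M\Gamma_{n+1}.\qquad\square$$

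We denote by $n_0$ the first index with $2K\varepsilon_{n_0}\le1$.

**Lemma 3.** Let $g\in\Gamma_0(H)$ and $z\in S$. Suppose that $\Phi(w_n')\le\Phi(w_n)$ and

$$w_{n+1}=(1-\lambda_n)w_n'+\lambda_nT_n(w_n'+\bar d_n),\qquad n\ge1,$$

where $\|\bar d_n\|\le M\varepsilon_n$, $\|w_n'-z\|\le M$ and $\Delta(w_1)\le M$. Then $\Delta(w_n)\le C\varepsilon_n$, where $C$ depends only on $M$ and the parameters.

**Proof.** Apply Lemma 1 with $y=w_n'$, $w=z$, $d=0$ and

$$e=\bar d_n-\alpha_n\big(\nabla f(w_n'+\bar d_n)-\nabla f(w_n')\big).$$

Since $I-\alpha_n\nabla f$ is non-expansive, $\|e\|\le M\varepsilon_n$. Hence

$$\Delta(w_{n+1})\le(1-\lambda_n\tau)\Delta(w_n)+\frac{M^2}{\alpha\gamma}\lambda_n(\tau^2+\varepsilon_n^2).$$

Take $\tau=0$ for $n<n_0$. For $n\ge n_0$, take $\tau=2K\varepsilon_n$ and apply Lemma 2 with $\Gamma_n=\varepsilon_n$. $\square$

**Lemma 4.** ([12], Lemma 2.5) Let $\chi_n\ge0$ satisfy $\chi_{n+1}\le(1-a_n)\chi_n+a_n\delta_n+\beta_n$. Suppose $a_n\in[0,1]$, $\sum a_n=\infty$, $\limsup\delta_n\le0$, $\beta_n\ge0$ and $\sum\beta_n<\infty$. Then $\chi_n\to0$.

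We call a function $\psi$ on a Hilbert space *normalized* if it is convex, has a 1-Lipschitz gradient, and satisfies $\psi(0)=0$ and $\nabla\psi(0)=0$. The last lemma is a consequence of Baillon's example.

**Lemma 5.** There is $\delta>0$ with the following property. For all $a>0$ and $J\in\mathbb N$, there are a normalized $\psi$ on $l^2$, a solution of $u'=-\nabla\psi(u)$ with $\|u(0)\|=a$, and times $0\le\tau_0<\dots<\tau_J$ such that $\|u(\tau_i)-u(\tau_{i-1})\|>\delta a$ for $1\le i\le J$.

**Proof.** Baillon [13] constructed $\varphi\in\Gamma_0(l^2)$ that attains its minimum, together with a solution of $u'\in-\partial\varphi(u)$ that does not converge in norm. After translations in space, value and time, we may assume $\min\varphi=\varphi(0)=0$ and $0\ne u(0)\in\operatorname{dom}\partial\varphi$. Since $u$ is not Cauchy, it makes infinitely many successive jumps larger than $\delta\|u(0)\|$ for some $\delta>0$. Replacing $\varphi$ by $k^2\varphi(\cdot/k)$ and $u$ by $ku$, we may arrange $\|u(0)\|=a$.

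Let $\varphi_\eta$ be the Moreau envelope of $\varphi$. As $\eta\to0$, its gradient flow from $u(0)$ converges to $u$ uniformly on bounded intervals ([14], proof of Theorem 3.1). Take $\psi=\eta\varphi_\eta$ with $\eta$ small and rescale time. $\square$

## 3. The Convergence Rate of the Superiorized Version

We first bound the error of every superiorized run and show that the bound is attained. We then characterize the functions $g$ for which steering is harmless, and give a modified algorithm.

### 3.1. The Upper Bound

**Theorem 1.** Assume (A1) and (A2), let $g$ have finite modulus, and let $\{x_n\}$ be a superiorized run with budget $B$. Suppose that, for some $z\in S$ and $R>0$:

- (i) $\|x_1-z\|$, $\|h(z)-z\|$ and $B$ are at most $R$;
- (ii) $\|\theta(y_n)\|\le R\varepsilon_n$ for all $n$.

Then

$$\Delta(x_n)\le C(\varepsilon_n+B\sigma_n),\qquad n\ge1,\tag{7}$$

where $C$ depends only on the parameter sequences, $L$, $\rho$, $R$ and $\omega(1)$.

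**Proof of Theorem 1.** The letter $C$ denotes constants with the stated dependence.

**Step 1.** The run is a relaxed proximal gradient iteration with outer errors of size $O(\varepsilon_n)$.

By non-expansiveness and (ii),

$$\|x_{n+1}-z\|\le(1-(1-\rho)t_n)\|y_n-z\|+t_nR(1+2/L).$$

Induction gives $\|x_n-z\|\le R(1+2/L)/(1-\rho)+\sum_{k<n}\|b_k\|$. So $\|x_n-z\|$ and $\|y_n-z\|$ are at most $C$. Applying (6) with $p=z$ and $\xi=-\nabla f(z)$, together with the descent lemma, gives $\Delta(x_n)\le C$.

We can now write (2) as

$$x_{n+1}=(1-\lambda_n)y_n+\lambda_n(T_ny_n+d_n),\qquad\|d_n\|\le C\varepsilon_n,\tag{8}$$

where

$$d_n=\varepsilon_n(h(y_n)-y_n)+prox_{\alpha_ng}\big(y_n-\alpha_nD(y_n)\nabla f(y_n)\big)-T_ny_n.$$

**Step 2.** There are points $w_n$ such that

$$\|y_n-w_n\|\le B+C\varepsilon_n,\qquad\Delta(w_n)\le C\varepsilon_n.\tag{9}$$

Using the same vectors $d_n$, define $u_1=x_1$, $\bar d_1=0$ and

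$$u_{n+1}=(1-\lambda_n)u_n+\lambda_n(T_nu_n+d_n),\qquad\bar d_{n+1}=(1-\lambda_n)\bar d_n+\lambda_nd_n.$$

Since $\|x_{n+1}-u_{n+1}\|\le\|y_n-u_n\|\le\|x_n-u_n\|+\|b_n\|$, we have $\|y_n-u_n\|\le B$. Also $\|\bar d_n\|\le C$, and Lemma 2 with $\tau_n=1$ improves this to $\|\bar d_n\|\le C\varepsilon_n$.

The points $w_n:=u_n-\bar d_n$ therefore satisfy the first inequality in (9). They also satisfy $w_1=x_1$ and

$$w_{n+1}=(1-\lambda_n)w_n+\lambda_nT_n(w_n+\bar d_n).$$

Lemma 3 with $w_n'=w_n$ gives the second inequality.

**Step 3.** Estimate (7) holds.

Put $\bar\omega(r)=r\sup_{r'\ge r}\omega(r')/r'$ and $\bar\sigma_n=\sqrt{\varepsilon_n\bar\omega(\varepsilon_n)}$. By (5), $\omega\le\bar\omega\le2\omega$. Since $\bar\omega(r)/r$ is nonincreasing, the sequence $\Gamma_n:=\varepsilon_n+B\bar\sigma_n$ is admissible in Lemma 2.

For $n\ge n_0$, let

$$\tau_n=\min\{1,\ 2K\varepsilon_n+\bar\sigma_n/B\},$$

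with $\tau_n=1$ if $B=0$. Apply Lemma 1 to (8) with $e=0$ and $w=w_n$. By (3), (5) and (9),

$$\Delta(x_{n+1})\le(1-\lambda_n\tau_n)\Delta(x_n)+C\lambda_n\big(\tau_n\varepsilon_n+\varepsilon_n^2+\tau_n^2B^2+\bar\sigma_n^2\big).$$

Each term in the last parentheses is at most $C\tau_n\Gamma_n$. For the second and third terms, use $\varepsilon_n\le\tau_n/(2K)$ and $\tau_nB^2\le2KR^2\varepsilon_n+B\bar\sigma_n$. For the fourth, use $\bar\sigma_n^2\le\tau_nB\bar\sigma_n$ if $\tau_n<1$, and $\bar\sigma_n^2\le C\varepsilon_n$ if $\tau_n=1$.

Lemma 2 now gives (7) for $n\ge n_0$. The earlier indices are covered by $\Delta(x_n)\le C$. $\square$

### 3.2. The Lower Bound

Fix the parameter sequences, $L$, $\rho$, and a function $g$ on $H$ with finite modulus. For a Hilbert space $E$, extend $g$ to $H\times E$ by $g(r,s):=g(r)$. The extension has the same modulus.

**Definition 2.** For $0\le B\le1$, let $\mathcal R(E,B)$ be the set of superiorized runs on $H\times E$ with this $g$, with $D=I$ and with budget $B$. Here $f$ is any convex function with an $L$-Lipschitz gradient and $h$ is any $\rho$-contraction, subject to $\|x_1-z\|\le1$ and $\|h(z)-z\|\le1$ for some $z\in S$. Put

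$$W_N(B):=\sup\{\Delta(x_N):\ \{x_n\}\in\mathcal R(\mathbb R,B)\}.$$

**Theorem 2.** Assume (A1) and (A2), and let $g$ have finite modulus. There is a constant $C$ such that, for all $N\ge1$ and $B\in[0,1]$,

$$C^{-1}(\varepsilon_N+B\sigma_N)\le W_N(B)\le C(\varepsilon_N+B\sigma_N).$$

The proof rests on the following construction, in which accepted steps move the second coordinate uphill.

**Lemma 6.** There is $c_0>0$, depending only on the parameters and $L$, with the following property. Let $\psi$ be normalized on $E$, and let $s^*\in E$ with $0<a:=\|s^*\|\le1/7$. Suppose that $\sigma_N>0$ and that an integer $m$ satisfies

$$140\sqrt L\,a/\sigma_N\le m\le c_0a/\varepsilon_N.\tag{10}$$

Then there are a run in $\mathcal R(E,7a)$ and an index $n_*<N$ such that:

- (i) $\Delta(r,s)\ge(L/m)\psi(s)$, the second coordinate of $x_1$ is $0$, and the passage from $y_n$ to $x_{n+1}$ acts on the second coordinate by
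$$s^+=(1-t_n)s-(\lambda_n\alpha_nL/m)\nabla\psi(s);\tag{11}$$
- (ii) the second coordinate of $y_{n_*}$ is $s^*$, and $b_n=0$ for $n>n_*$;
- (iii) $\varepsilon_{n_*}\le2\varepsilon_N$ and $\sum_{n_*\le n<N}\lambda_n\le3m$.

**Proof.** Write $\varepsilon=\varepsilon_N$.

**Step 1.** We choose the problem.

By subadditivity, $\omega(\varepsilon/40)\ge\omega(\varepsilon)/40$. So there are $z_0,z_1\in H$ and $\xi_i\in\partial g(z_i)$ with

$$\|z_1-z_0\|\le\varepsilon/40,\qquad\mu:=\|\xi_1-\xi_0\|\ge\omega(\varepsilon)/80.$$

Move the origin to $z_0$ and put $\nu=(\xi_1-\xi_0)/\mu$. Define

$$f(r,s)=\frac L4\|r\|^2-\langle\xi_0,r\rangle+\frac Lm\psi(s),\qquad h\equiv(\nu,0),\qquad x_1=(0,0).$$

Then $(0,0)\in S$ and $\Delta(r,s)=G(r)+(L/m)\psi(s)$, where

$$G(r)=g(r)-g(0)-\langle\xi_0,r\rangle+\frac L4\|r\|^2\ge0.$$

Thus (i) holds. The subgradient inequalities at $z_1$ and $0$ give

$$G(r)\ge\langle\xi_1-\xi_0,r-z_1\rangle\ge\mu\big(\langle\nu,r\rangle-\varepsilon/40\big).\tag{12}$$

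The first coordinate is updated by

$$r^+=t_n\nu+\gamma_nr+\lambda_nP_nr,\qquad P_nr:=prox_{\alpha_ng}\big((1-\alpha_nL/2)r+\alpha_n\xi_0\big).$$

Since $P_n0=0$, we have $\|P_nr\|\le(1-\alpha L/2)\|r\|$. Therefore

$$\|r^+\|\le(1-\lambda_n\alpha L/2)\|r\|+t_n.\tag{13}$$

Before any steering, $\|r_n\|\le1$. Lemma 2 with $\tau_n=\alpha L/2$, applied from a fixed sufficiently large index, improves this to $\|r_n\|\le C_1\varepsilon_n$. The constant $C_1$ depends only on the parameters and $L$.

**Step 2.** We choose the steering steps.

Set

$$c_0=\min\Big\{\frac12,\ \frac{\varepsilon_1}2,\ \frac1{6K},\ \frac1{2C_1+3}\Big\}.$$

By (10), $\varepsilon\le m\varepsilon\le c_0$. Hence (A2) gives $\sum_{n<N}\lambda_n\ge1/(2K\varepsilon)\ge3m$. Let $k_0$ be the largest index with $\sum_{k_0\le n<N}\lambda_n\ge2m$. This sum is at most $3m$, so $1/\varepsilon_{k_0}\ge1/\varepsilon-3Km\ge1/(2\varepsilon)$. Thus

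$$\varepsilon\le\varepsilon_n\le2\varepsilon\qquad(k_0\le n\le N).$$

For $j=1,\dots,m$, let $k_j$ be the first index with $\sum_{k_{j-1}\le n<k_j}\lambda_n\ge1/10$. Each of these sums is at most $11/10$, so $k_m<N$. We steer only at the indices $k_j$, choosing

$$y_{k_j}=(0,\ js^*/m),\qquad0\le j\le m.$$

Then (ii) and (iii) hold with $n_*=k_m$.

**Step 3.** The steps satisfy (3) with $B=7a$.

The step at $k_0$ goes to a minimizer and has length at most $2C_1\varepsilon$.

Now consider the iterations $k_{j-1}\le n<k_j$. By (13) and the minimality of $k_j$, the first coordinate $r$ of each $y_n$ satisfies $\|r\|\le\varepsilon/5$. Since $r^+-r=t_n(\nu-r)+\lambda_n(P_nr-r)$,

$$\langle\nu,r^+-r\rangle\ge t_n(1-\varepsilon/5)-2\lambda_n\varepsilon/5\ge\lambda_n\varepsilon/2.$$

The first coordinate of $x_{k_j}$ therefore satisfies $\langle\nu,r_{k_j}\rangle\ge\varepsilon/20$. By (12) and (13),

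$$G(r_{k_j})\ge\mu\varepsilon/40\ge\sigma_N^2/3200,\qquad\|r_{k_j}\|\le3\varepsilon.$$

The map (11) does not increase the norm, so the second coordinate stays in the ball of radius $a$. In iteration $n$ it moves by at most $\lambda_n(2\varepsilon+2/m)a\le4\lambda_na/m$. Hence the steering step at $k_j$ changes it by at most $6a/m$. Since $\|\nabla\psi\|\le a$ on that ball, (10) gives

$$\Phi(y_{k_j})-\Phi(x_{k_j})\le-\frac{\sigma_N^2}{3200}+\frac{6La^2}{m^2}\le\sigma_N^2\Big(-\frac1{3200}+\frac6{19600}\Big)<0.$$

The total length of the steps is at most $2C_1\varepsilon+3m\varepsilon+6a\le7a$. $\square$

**Proof of Theorem 2.** The upper bound is Theorem 1.

We first show that $W_N(B)\ge C^{-1}\varepsilon_N$. Take $\xi\in\partial g(0)$ and $\kappa=(L/2)\min\{1,\varepsilon_N\}$. Let

$$f(r,s)=-\langle\xi,r\rangle+\kappa s^2/2,\qquad h\equiv x_1=(0,1),\qquad b_n\equiv0.$$

Then $s_{n+1}=t_n+(1-t_n-\lambda_n\alpha_n\kappa)s_n$. For $n\le N$, the coefficient of $s_n$ is nonnegative and at least $1-2t_n$. By induction $s_N\ge1/2$, so $\Delta(x_N)\ge\kappa/8\ge C^{-1}\varepsilon_N$.

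It remains to prove $W_N(B)\ge C^{-1}B\sigma_N$ when $B\sigma_N\ge A\varepsilon_N$, where $A$ is a large constant. In that case,

$$\sigma_N\ge A\varepsilon_N,\qquad B/\sigma_N\ge A/\omega(\varepsilon_1).$$

Put $a=B/7$ and $m=\lceil140\sqrt L\,a/\sigma_N\rceil$. If $A$ is large enough, then

$$8\le m\le280\sqrt L\,a/\sigma_N\le c_0a/\varepsilon_N.$$

Apply Lemma 6 with $E=\mathbb R$, $\psi(s)=s^2/2$ and $s^*=a$. From $n_*$ onward, iteration $n$ multiplies $s$ by at least $1-4\lambda_n/m\ge e^{-8\lambda_n/m}$. By (iii), $s_N\ge e^{-24}a$. Consequently,

$$\Delta(x_N)\ge e^{-48}La^2/(2m)\ge C^{-1}B\sigma_N.\qquad\square$$

### 3.3. When Superiorization Is Harmless

The same construction affects the path of the iterates. For a sequence $\{u_n\}$, let

$$V(u):=\sup\sum_{i=1}^J\|u_{n_i}-u_{n_{i-1}}\|^2,$$

where the supremum is over all finite increasing sequences of indices. A bound on $V(u)$ bounds the number of successive jumps of any given size.

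**Theorem 3.** Assume (A1) and (A2), let $g$ have finite modulus, and fix $0<B\le1$. The following are equivalent:

- (i) $g$ has a Lipschitz gradient;
- (ii) $W_N(B)=O(\varepsilon_N)$;
- (iii) $V(x-v)$ is bounded over all runs $\{x_n\}\in\mathcal R(l^2,B)$, where $\{v_n\}$ is the corresponding basic run.

If (i) fails, then for every $J$ there is a run in $\mathcal R(l^2,B)$ for which both $x_n$ and $x_n-v_n$ make $J$ successive jumps larger than $\delta B/7$ after the last steering step. Here $\delta$ is the absolute constant of Lemma 5.

**Proof of Theorem 3.** The equivalence of (i) and (ii) follows from Theorem 2 and the observation after (5).

**Step 1.** Condition (i) implies (iii).

Split the indices into consecutive blocks $I_k$ with $1\le\sum_{n\in I_k}t_n\le2$. Let $\varepsilon$ be the first value of $\varepsilon_n$ in a block. By (4), $\varepsilon_n\ge e^{-2K}\varepsilon$ on that block, so $\sum_{I_k}\lambda_n\le C/\varepsilon$.

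Apply Lemma 1 with $\tau=0$ to (8) and sum over the block. Using (3), $\omega(r)=O(r)$ and Theorem 1, we get

$$\sum_{n\in I_k}\frac{\|x_{n+1}-y_n\|^2}{\lambda_n}\le C\varepsilon+C\sum_{n\in I_k}\lambda_n\varepsilon_n^2\le C\varepsilon.$$

By the Cauchy–Schwarz inequality, $\sum_{I_k}\|x_{n+1}-y_n\|\le C$. The same argument applies to the basic run. Since $B\le1$, the sequence $u_n:=x_n-v_n$ has length at most $C$ on each block.

Moreover, $u_1=0$ and

$$\|u_{n+1}\|\le(1-(1-\rho)t_n)\|u_n\|+\|b_n\|.$$

Let $a_k$ be the value of $\|u_n\|$ at the start of $I_k$, and let $B_k=\sum_{I_k}\|b_n\|$. Then $a_{k+1}\le e^{-(1-\rho)}a_k+B_k$ and $M_k:=\max_{I_k}\|u_n\|\le a_k+B_k$. Hence $\sum_kM_k\le CB$.

In a sum defining $V(u)$, the increments within $I_k$ contribute at most $CM_k$. The increments joining different blocks contribute at most $4\sum_kM_k^2$ in total. Thus $V(u)\le CB$.

**Step 2.** If (i) fails, the asserted jumps occur, and so (iii) fails.

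Now $\sigma_N/\varepsilon_N\to\infty$ and $\sigma_N\to0$. Take $\psi$ and $u$ from Lemma 5 with $a=B/7$, and put $s^*=u(0)$. Let $m=\lceil(\varepsilon_N\sigma_N)^{-1/2}\rceil$. Then $m\sigma_N\to\infty$ and $m\varepsilon_N\to0$, so Lemma 6 applies for large $N$.

From $y_{n_*}$ onward, the second coordinate starts at $u(0)$ and follows

$$s^+=s-\kappa_n\big(\nabla\psi(s)+(t_n/\kappa_n)s\big),\qquad\kappa_n=\lambda_n\alpha_nL/m.$$

Here $\sum\kappa_n=\infty$, $\|s\|\le a$, and

$$\kappa_n\le2/m,\qquad t_n/\kappa_n\le2m\varepsilon_N/(\alpha L).$$

This is Euler's scheme for $u'=-\nabla\psi(u)$, with step sizes and a perturbation of the vector field that both tend to zero uniformly as $N\to\infty$. Since $\nabla\psi$ is Lipschitz, Gronwall's inequality shows that the interpolated iterates converge to $u$ uniformly on $[0,\tau_J+1]$.

For large $N$, the second coordinate therefore makes $J$ successive jumps larger than $\delta a$. In the basic run that coordinate is identically zero. $\square$

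### 3.4. A Modified Algorithm

Lemma 3 suggests placing the viscosity step inside $T_n$:

$$y_n=x_n+b_n,\qquad q_n=y_n+\varepsilon_n(h(y_n)-y_n),\qquad x_{n+1}=(1-\lambda_n)y_n+\lambda_nT_nq_n.\tag{14}$$

This ordering is familiar from fixed point theory; see [15]. It turns out to preserve the rate under all steps satisfying (3).

**Theorem 4.** Assume (A1) and (A2). Let $g\in\Gamma_0(H)$ and $x_1\in\operatorname{dom}g$, and let $\{x_n\}$ satisfy (14) and (3). Then $\Delta(x_n)=O(\varepsilon_n)$. Moreover, $\{x_n\}$ converges strongly to the unique $z\in S$ with $\langle z-h(z),v-z\rangle\ge0$ for all $v\in S$.

**Proof of Theorem 4.** The point $z$ is the fixed point of the contraction $P_S\circ h$. Once $\varepsilon_n\le1$,

$$\|x_{n+1}-z\|\le(1-(1-\rho)t_n)\|y_n-z\|+t_n\|h(z)-z\|.$$

So the run is bounded and $\|q_n-y_n\|=O(\varepsilon_n)$. Lemma 3 with $w_n=x_n$ and $w_n'=y_n$ gives the rate.

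By weak lower semicontinuity, all weak cluster points of $\{x_n\}$ lie in $S$. Since $q_n-x_n\to0$, we have $\limsup\langle h(z)-z,q_n-z\rangle\le0$. For large $n$,

$$\|q_n-z\|^2\le(1-(1-\rho)\varepsilon_n)\|y_n-z\|^2+2\varepsilon_n\langle h(z)-z,q_n-z\rangle,$$

and therefore

$$\|x_{n+1}-z\|^2\le(1-(1-\rho)t_n)\|x_n-z\|^2+2t_n\langle h(z)-z,q_n-z\rangle+C\|b_n\|.$$

Lemma 4 completes the proof. $\square$

## 4. Explicit Examples

For the $l^1$ norm, no unpenalized variable is needed. We use the parameter sequences of ([4], Example 2) with $L=1$:

$$t_n=\frac1{3n},\qquad\gamma_n=0.01+\frac1{2n},\qquad\lambda_n=1-t_n-\gamma_n,\qquad\alpha_n=\frac n{n+1}.$$

Here $1/\varepsilon_n=2.97n-2.5$, so (A2) holds with $K=20$. Theorem 1 gives $O(1/n)$ for the basic run and $O(1/\sqrt n)$ for superiorized runs.

### 4.1. A Problem with the $l^1$ Norm

Let $H=\mathbb R^2$ with points $x=(r,s)$, let $\psi$ be normalized on $\mathbb R$, and take

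$$g(x)=|r|+|s|,\quad f(x)=\tfrac12r^2+\psi(s)-s,\quad h(x)=\tfrac13x+(1,0),\quad D=I,\quad x_1=(0,0).$$

The origin is a solution. On the strip $0\le r\le1$, $s\ge0$, we have $\Delta(r,s)=r+r^2/2+\psi(s)$. Soft thresholding shows that one iteration acts there by

$$r^+=t_n+(\gamma_n+t_n/3)r,\qquad s^+=(1-\tfrac23t_n)s-\lambda_n\alpha_n\psi'(s)\in[0,s].\tag{15}$$

We have $r_2=1/3$, and $\gamma_n+t_n/3\le1/3$ for $n\ge2$. As long as steering keeps the point in the strip and does not increase $r$, induction gives

$$1/(3n)\le r_n\le1/n,\qquad n\ge2.\tag{16}$$

In the basic run $s\equiv0$, so $\Delta(v_n)\le2/n$.

Let $m\in\mathbb N$ and $0<a\le1/2$ be such that $N=(m/a)^2$ is an integer, and put $\beta=a/m=N^{-1/2}$. A *burst* consists of the $m$ identical steps

$$b_n=b:=\big(-1/(3N),\ \beta\big),\qquad N-m\le n<N.$$

Their total length is at most $2a$. Suppose that

$$s_{N-m}\le a,\qquad\psi'(2a)\le\beta/4.\tag{17}$$

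By (15) and (16), the points then stay in the strip, with $s\le2a$. Each steering step strictly lowers the objective, since

$$\Phi(x_n+b)-\Phi(x_n)\le-\frac1{3N}+\frac{\beta^2}4=-\frac1{12N}.$$

Because $n\ge N/2$ and $\beta\le1/2$, each iteration lowers $s$ by at most $4/(9N)+\beta/4\le\beta/2$. Hence

$$s_N\ge a/2,\qquad\Delta(x_N)\ge\psi(a/2).\tag{18}$$

### 4.2. Two Examples

**Example 1.** Let $a=1/2$, $N=4m^2$ and $\psi(s)=s^2/(16m)$. Up to an additive constant, $\Phi$ is the $l^1-l^2$ objective

$$\|x\|_1+\tfrac12\|Ax-d\|_2^2,\qquad A=\operatorname{diag}\big(1,(8m)^{-1/2}\big),\qquad d=\big(0,(8m)^{1/2}\big)^T.$$

Use a single burst, whose total length is at most 1. Condition (17) holds, and (18) gives

$$\Delta(x_N)\ge\frac1{128\sqrt N},\qquad\text{whereas}\qquad\Delta(v_N)\le\frac2N.$$

For $m>128$, the superiorized run is also worse at every later iteration. Indeed, after time $N$ each iteration multiplies $s$ by at least $2/3$, and multiplies the difference between the first coordinates of the two runs by at most $1/3$. Thus

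$$\Phi(x_n)-\Phi(v_n)\ge\frac{(4/9)^{n-N}}{128\sqrt N}-\frac{2\,(1/3)^{n-N}}N>0,\qquad n\ge N.$$

This run can be produced by Algorithm 1 of [4] with criterion $\phi=\Phi$, any inner-loop parameter $I\ge1$, and trial step sizes $c^l$. Choose $c<1$ with $c^{(I+1)N}\ge\|b\|$. In each iteration of the burst, take $b/c^l$ as the first steering vector, and take all other steering vectors to be zero. These vectors have norm at most 1, are nonascending by convexity, and are accepted at the first trial.

The dependence of $c$ on $N$ is unavoidable. For fixed $c$, the steering steps are $O(t_n)$ and can be absorbed into $d_n$ in (8). Steps 2 and 3 of the proof of Theorem 1, with $B=0$, then give $O(1/n)$ with a constant depending on $c$.

For general summable steps, the loss occurs on one fixed problem.

**Example 2.** Let $\eta_n>0$ tend to zero, as slowly as desired. We construct one problem of the form in Section 4.1 and one superiorized run with budget 1 such that

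$$\limsup_{n\to\infty}\frac{\sqrt n\,\Delta(x_n)}{\eta_n}=\infty.\tag{19}$$

Put $a_j=16^{-j}$, $N_j=(m_j/a_j)^2$ and $\beta_j=a_j/m_j$ for $j\ge1$. Choose the integers $m_j\ge2$ successively so large that $\eta_{N_j}\le a_j^2$ and, for $j\ge2$,

$$\beta_j<\beta_{j-1},\qquad N_j-m_j>N_{j-1},\qquad\prod_{N_{j-1}\le n<N_j-m_j}(1-\tfrac23t_n)\le a_j.$$

Define $\psi$ by $\psi(0)=0$ and its derivative. Let $\psi'$ equal $\beta_j/4$ on $[a_j/4,2a_j]$, and interpolate linearly between these intervals. Let it vanish on $(-\infty,0]$ and be constant on $[2a_1,\infty)$. Then $\psi'$ is continuous and nondecreasing, and its slope on $[a_j/8,a_j/4]$ is at most $2/m_j\le1$. So $\psi$ is normalized.

Perform the burst with data $(a_j,m_j)$ for every $j$. The total length is at most $2\sum a_j<1$. By (15) and the product condition, (17) holds for each burst. Hence

$$\Delta(x_{N_j})\ge\psi(a_j/2)\ge\frac{a_j}{16\sqrt{N_j}},$$

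which proves (19). The basic run on the same problem satisfies $\Delta(v_n)\le2/n$.

## 5. Conclusions

Under (A1) and (A2), for $g$ of finite modulus extended by one unpenalized variable, the worst-case error of the $N$-th superiorized iterate has exact order $\varepsilon_N+B\sqrt{\varepsilon_N\omega(\varepsilon_N)}$ for $B\le1$. The acceptance test of [4] thus secures a rate that summability alone does not. It secures the rate of the basic algorithm exactly when $g$ has a Lipschitz gradient. For the $l^1$ norm, the exponent drops from $1$ to $1/2$ already in two variables. For $D=I$, the reordered iteration (14) keeps both strong convergence and the rate $O(\varepsilon_n)$.
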